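\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PB}{\operatorname{PB}}
\newcommand{\mon}{\mathrm{mon}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{The Probability of Tiered Benefit:\\ Sharp Bounds by Shifting Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability of tiered benefit is the chance that treatment moves a unit to a higher one of $K$ outcome tiers. The main identification result of \citet{aguas} bounds this parameter, with and without strong monotonicity, and states that the bounds are sharp. The inequalities are correct, but the sharpness claim is false for $K\geq3$. We give a short, self-contained proof of the corrected result, which determines the whole identified set under the same assumptions and implies all the published inequalities. Without monotonicity, sharpness takes two lines: for any $t$ between the bounds, a cyclic shift of ranks by $t$ makes exactly the units of rank at most $t$ benefit. Both endpoints and all intermediate values thus come from one construction. With monotonicity, one shift per tier does the same, for categorical and continuous outcomes alike. The corrected endpoints are known or follow from known results; our contribution is the simpler proof and the correction.
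\end{abstract}

\section{Introduction}\label{sec:intro}

Whether a person gains from a treatment depends on two potential outcomes, of which at most one is observed. Data can reveal the distribution of each outcome, but they leave open how the two are paired. For a binary outcome, the resulting range for the proportion who gain is classical \citep{TP}.

\citet{aguas} study this proportion for outcomes grouped into ordered tiers, and call it the \textit{probability of tiered benefit}. They express it through a sum of joint probabilities and apply the Fr\'echet inequalities to each term. This proves that their bounds are valid. To prove that a bound is also \textit{sharp}, one must find a single causal model that reproduces the data, satisfies the assumptions, and attains it. Their argument omits this step, and with three or more tiers such a model need not exist.

\paragraph{Settings:} We consider a stratum variable $X$, further covariates $W$, a binary exposure $A$, and a real outcome $Y$ divided into $K\geq2$ tiers. The law of $Y$ is arbitrary, so ordered categorical and continuous outcomes are treated together. The task is to find every value of the probability of tiered benefit that is compatible with the law of $(W,X,A,Y)$.

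\paragraph{Applied motivation:} In their study of ADHD medication and school test results, \citet{aguas} ask whether the smallest possible probability of benefit exceeds the largest possible probability of harm. Slack in the bounds can leave such a comparison undecided at every sample size. In Example~1 below, the published interval is twice as wide as the identified set.

\paragraph{Main contribution:} The sharpness claim cannot be proved as printed, and Section~\ref{sec:published} gives counterexamples. We prove the sharp version, with no added assumption (Propositions~\ref{prop:mono} and~\ref{prop:general}), and deduce the printed inequalities from it (Proposition~\ref{prop:published}). The simplification rests on one observation. A cyclic shift of the unit interval has two pieces. The lower bound is the condition for nobody to benefit on one piece, and the upper bound is the condition for everybody to benefit on the other. The necessary inequalities therefore also prove attainability. There is no extremal threshold to locate, no second construction for the opposite endpoint, and no mixing of models to fill the interval. We use no induction, duality, or copula theory; the only tool is the defining property of a quantile function.

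\paragraph{Related literature:} Without monotonicity, the problem is a form of Kolmogorov's question on sums with given marginals, solved by \citet{makarov}, \citet{ruschendorf}, and \citet{frank}; \citet{zhang} examine when those bounds are attained. For ordinal outcomes, the endpoints in Proposition~\ref{prop:general} and their covariate adjustment are due to \citet[Proposition~2 and Section~3.2]{lu}, who construct probability matrices attaining each endpoint. The closest argument, and the shortest we know, is that of \citet[Theorem~4]{mroz}. They attain the maximum probability of a weak inequality between continuous variables by a rotation of the unit interval, which they verify after locating an extremal point. The rotation is therefore not our idea. What we add is that \textit{every} admissible angle produces a probability of benefit equal to that angle, with ties allowed, so that one check settles the entire problem.

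Under monotonicity, the endpoints in Proposition~\ref{prop:mono} can be deduced from the extremal joint distributions of \citet[Theorem~6]{arnold}. Their proof passes through a representation by symmetric copulas and the extremality of the Bertino copula, both of which our construction avoids. \citet[Proposition~2]{cote} show that the comonotone coupling maximizes the probability of a strictly positive effect among monotone couplings. Our step of setting aside the mass that stays in its tier is borrowed from the classical maximal coupling \citep{lindvall}. None of these results is used in the proofs below.

\section{The probability of tiered benefit and its identification}\label{sec:problem}

Fix a stratum $x$ with $\pr(X=x)>0$. Let $Y^0,Y^1$ be the potential outcomes, with $Y=Y^A$. Thresholds $-\infty=c_0<c_1<\dots<c_K=\infty$ define the tiers $I_k=(c_{k-1},c_k]$ for $k\in[K]:=\{1,\dots,K\}$. A categorical outcome is the case $Y\in[K]$, with $c_k=k$ for $0<k<K$.

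\begin{definition}
Let $T^a$ be the index of the tier containing $Y^a$. The probability of tiered benefit in stratum $x$ is
\begin{equation}
\PB(x):=\pr(T^0<T^1\mid X=x).
\end{equation}
\end{definition}

\begin{definition}
A joint law of $(W,X,A,Y^0,Y^1)$ is a compatible model if it satisfies the assumptions in force and gives $(W,X,A,Y^A)$ the observed law. The identified set consists of the values of $\PB(x)$ in all compatible models. A lower or upper bound is sharp if it equals the infimum or supremum of this set, respectively.
\end{definition}

\begin{assumption}[Strong monotonicity, nonharmful exposure]\label{ass:mono}
$\pr(Y^1\geq Y^0\mid X=x)=1$.
\end{assumption}

This is the case of strong monotonicity for which \citet{aguas} state their bounds. In the opposite case the probability above is zero, and then $\PB(x)=0$.

\begin{proposition}[\citealp{aguas}]\label{prop:ident}
For each $K\geq3$, two models satisfying Assumption~\ref{ass:mono} can share the laws of $Y^0$, of $Y^1$, and of the observed data, yet differ in $\PB(x)$.
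\end{proposition}

To see this, take no covariates, randomize $A$, put $c_k=k$ for $0<k<K$, and let $Y^0$ be uniform on $(0,K-1)$. Both $Y^1=Y^0+1$ and $Y^1=Y^0+(K-1)\,\I[Y^0\leq1]$ are uniform on $(1,K)$. The first gives $\PB(x)=1$ and the second gives $1/(K-1)$. Rounding up yields a categorical version, like that in \citet[Example~1]{cote}.

\section{Partial identification}\label{sec:bounds}

\begin{assumption}[Conditional ignorability]\label{ass:ign}
$Y^a\indep A\mid W,X$ for $a=0,1$.
\end{assumption}

\begin{assumption}[Positivity]\label{ass:pos}
$0<\pr(A=1\mid W,X)<1$ almost surely.
\end{assumption}

Let $F_a(y):=\pr(Y\leq y\mid W,X=x,A=a)$, with $F_a(-\infty)=0$ and $F_a(\infty)=1$. Under these two assumptions, $F_a$ is the distribution function of $Y^a$ given $W$ and $X=x$. Define
\begin{gather}
\alpha_k:=F_0(c_k),\qquad \beta_k:=F_1(c_k),\qquad \Delta_k:=\alpha_k-\beta_k,\\
p_k:=\alpha_k-\alpha_{k-1},\qquad q_k:=\beta_k-\beta_{k-1}.
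\end{gather}
Thus $p_k$ and $q_k$ are the probabilities of tier $k$ without and with treatment. All these quantities are functions of $W$, which we omit from the notation. We write $\E_x$ for the average over $W$ given $X=x$, and $z_+:=\max\{z,0\}$.

\begin{proposition}\label{prop:mono}
Let $K\geq2$ and $m_k:=\inf\{F_0(y)-F_1(y):c_{k-1}\leq y\leq c_k\}$. Under Assumptions~\ref{ass:mono}--\ref{ass:pos}, the identified set of $\PB(x)$ is $[\E_xL^{\mon},\,\E_xH^{\mon}]$, where
\begin{equation}
L^{\mon}:=\sum_{k=1}^{K}(\Delta_k-m_k),\qquad H^{\mon}:=\sum_{k=1}^{K}\min\{p_k,\Delta_k\}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:mono}. When treatment may harm some units, the answer is as follows.

\begin{proposition}\label{prop:general}
Let $K\geq2$. Under Assumptions~\ref{ass:ign} and~\ref{ass:pos}, the identified set of $\PB(x)$ is $[\E_xL,\,\E_xH]$, where
\begin{equation}
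L:=\max_{k\in[K]}\,(\alpha_k-\beta_k),\qquad H:=\min_{k\in[K]}\,(\alpha_{k-1}+1-\beta_k).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:general}, which does not depend on Appendix~\ref{app:mono}.

\section{Validity and sharpness of the published bounds}\label{sec:published}

In the notation of \citet[Section~3]{aguas}, $p_k=R_k(W,x,0)$, $q_k=R_k(W,x,1)$, and $1-\beta_k=S_k(W,x,1)$. Their general bounds are $\E_x\lambda\leq\PB(x)\leq\E_x\upsilon$, where
\begin{equation}
\lambda:=\sum_{k=1}^{K-1}(p_k-\beta_k)_+,\qquad \upsilon:=\sum_{k=1}^{K-1}\min\{p_k,1-\beta_k\}.
\end{equation}
Their bounds under monotonicity are $\E_x\lambda^{\mon}\leq\PB(x)\leq\E_x\upsilon^{\mon}$, where
\begin{align}
\lambda^{\mon}&:=1-q_1-p_K-\sum_{k=2}^{K-1}\min\{p_k,q_k\},\\
\upsilon^{\mon}&:=1-q_1-p_K-\sum_{k=2}^{K-1}(p_k+q_k-1)_+.
\end{align}

\begin{proposition}\label{prop:published}
All four published inequalities hold. More precisely, the following are true for almost every $W$ in the stratum.
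\begin{enumerate}
\item $\lambda\leq L$ and $H\leq\upsilon$, with equality in both when $K=2$.
\item If all $p_k$ and $q_k$ are positive, then $\lambda=L$ if and only if $L=(\Delta_1)_+$, and $\upsilon=H$ if and only if $H=\alpha_{K-2}+\min\{p_{K-1},q_K\}$.
\item Under Assumptions~\ref{ass:mono}--\ref{ass:pos}, $\lambda^{\mon}\leq L^{\mon}$ and $H^{\mon}\leq\upsilon^{\mon}$. For a categorical outcome, $\lambda^{\mon}=L^{\mon}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:published}. Since the comparisons are pointwise, a published bound is sharp exactly when the corresponding equality holds for almost every $W$. Each of the four can fail to be sharp. The next examples show this directly, using $K=3$, a randomized exposure, and no covariates.

\paragraph{Example 1:} Take a categorical outcome with $p=(0.4,0.4,0.2)$ and $q=(0.4,0.2,0.4)$. Then $[\lambda,\upsilon]=[0,0.8]$. However, treatment raises the probability of the top tier by $0.2$, so $\PB(x)\geq0.2$. Units with $T^1=1$ cannot benefit, so $\PB(x)\leq0.6$. Indeed, $[L,H]=[0.2,0.6]$.

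The same data arise from the monotone model that promotes half of tier 2 and changes nothing else. Here $[\lambda^{\mon},\upsilon^{\mon}]=[0.2,0.4]$. But in any monotone model, $p_1=q_1$ means that nobody leaves tier 1, and $q_3-p_3=0.2$ then forces $\PB(x)=0.2$.

\paragraph{Example 2:} Let $Y^0$ be uniform on $(0,1)\cup(2,3)$ and $Y^1$ uniform on $(1,2)\cup(3,4)$, as happens when $Y^1=Y^0+1$. Put $c_1=1$ and $c_2=3$, so that $\lambda^{\mon}=1/2$. Units with $Y^0<1$ always benefit. Under monotonicity, units with $Y^0>2$ must have $Y^1>3$, so they benefit too. Hence $\PB(x)=1$ in every compatible model. The distribution within a tier thus carries information, which is what $m_k$ records.

\medskip
Appending empty tiers extends both counterexamples to every $K>3$.

\section{Discussion}\label{sec:discussion}

Every compatible value of the probability of tiered benefit is realized by an explicit structural model, in which one uniform variable drives both potential outcomes. Exchanging the treatment arms in Proposition~\ref{prop:general} gives the identified set for the probability of tiered harm.

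Our results concern identification only, and we have not revisited the estimation theory of \citet{aguas}. Because their bounds are valid, an uncertainty region that covers their interval still covers $\PB(x)$, though it may be wider than necessary. The sharp endpoints also involve maxima and minima, so ties remain an obstacle to regular inference. Adapting their stabilized estimator to these endpoints is a natural next step.

\appendix

\section{Proofs and derivations}

Throughout, probabilities are conditional on $W$ and $X=x$, and null sets are ignored.

\subsection{From ranks to causal models}\label{app:ranks}

For $0<u<1$, let $Q_a(u):=\inf\{y:F_a(y)\geq u\}$. By right-continuity of $F_a$,
\begin{equation}\label{eq:quantile}
Q_a(u)\leq y\iff u\leq F_a(y).
\end{equation}
Let $\varphi:(0,1]\to(0,1]$ preserve Lebesgue measure. It may depend on $W$, in a jointly measurable way. Draw $(W,X,A)$ from its observed law and, independently, a uniform rank $U$. In stratum $x$, set
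\begin{equation}\label{eq:model}
Y^0=Q_0(U),\qquad Y^1=Q_1(\varphi(U)),\qquad Y=Y^A.
\end{equation}
In the other strata, use their own quantile functions and $\varphi(u)=u$. Given $(W,X)$, both potential outcomes are functions of $U$, so ignorability holds. By \eqref{eq:quantile}, $Y^a$ has distribution function $F_a$. The model therefore reproduces the observed law, including positivity. Also by \eqref{eq:quantile},
\begin{equation}\label{eq:tiers}
T^0=k\iff\alpha_{k-1}<U\leq\alpha_k,\qquad\quad T^1\leq k\iff\varphi(U)\leq\beta_k.
\end{equation}
It remains to choose $\varphi$.

\subsection{Proof of Proposition~\ref{prop:mono}}\label{app:mono}

\paragraph{Validity:} Let $b_k:=\pr(T^0=k<T^1)$, so that $\PB(x)=\E_x\sum_kb_k$ and $b_k\leq p_k$. Monotonicity gives $F_0(y)-F_1(y)=\pr(Y^0\leq y<Y^1)$. Taking $y=c_k$ shows that $\Delta_k-b_k=\pr(T^0<k<T^1)$. The last event implies $Y^0\leq y<Y^1$ for every $y\in[c_{k-1},c_k]$, so its probability lies in $[0,m_k]$. Hence
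\begin{equation}\label{eq:box}
\Delta_k-m_k\leq b_k\leq\min\{p_k,\Delta_k\}\qquad\text{for all }k\in[K].
\end{equation}
Summing over $k$ and applying $\E_x$ gives the bounds.

\paragraph{Attainment:} Take any numbers $b_k$ satisfying \eqref{eq:box}, and put $s_k:=\Delta_k-b_k$. Then
\[
0\leq s_k\leq m_k\leq\min\{\Delta_{k-1},\Delta_k\},\qquad 0\leq b_k\leq p_k.
\]
Split the untreated ranks of tier $k$ into $D_k:=(\alpha_{k-1},\alpha_k-b_k]$ and $B_k:=(\alpha_k-b_k,\alpha_k]$.

\textit{Units in $D_k$ stay in tier $k$, unharmed.} On $D_k$, set $\varphi(u):=u-s_k$. The image is $(\alpha_{k-1}-s_k,\beta_k]$, which lies in $(\beta_{k-1},\beta_k]$ because $s_k\leq\Delta_{k-1}$. Thus the images are disjoint, and $U\in D_k$ gives $Y^1\in I_k$. The definition of $m_k$ and \eqref{eq:quantile} then yield
\[
F_0(Y^1)\geq F_1(Y^1)+m_k\geq U-s_k+m_k\geq U,
\]
so $Y^1\geq Q_0(U)=Y^0$.

\textit{Units in $B_k$ move up.} Let $B:=\bigcup_kB_k$ and $C:=(0,1]\setminus\bigcup_k\varphi(D_k)$. These are finite unions of intervals with equal total length. Let $\varphi$ map $B$ onto $C$ preserving order and length. Explicitly, $\varphi(u)$ is the least $v$ with $|C\cap(0,v]|=|B\cap(0,u]|$, where $|\cdot|$ denotes length. For $u\in B_k$,
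\[
|C\cap(0,\beta_k]|=\beta_k-\sum_{j\leq k}(p_j-b_j)=\sum_{j<k}b_j-s_k\leq\sum_{j<k}b_j<|B\cap(0,u]|.
\]
Hence $\varphi(u)>\beta_k$. So $U\in B_k$ gives $T^1>k=T^0$, and in particular $Y^1>Y^0$.

The map $\varphi$ rearranges finitely many intervals, so it preserves Lebesgue measure. Model \eqref{eq:model} is therefore compatible, including monotonicity, and its conditional probability of benefit is $|B|=\sum_kb_k$.

Finally, the intervals in \eqref{eq:box} are nonempty, since the true model satisfies them. For $\theta\in[0,1]$, choose $b_k=(1-\theta)(\Delta_k-m_k)+\theta\min\{p_k,\Delta_k\}$. This choice is measurable in $W$, because right-continuity lets us restrict the infimum in $m_k$ to rationals and endpoints. It gives $\PB(x)=(1-\theta)\,\E_xL^{\mon}+\theta\,\E_xH^{\mon}$.\qed

\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}

\paragraph{Validity:} A unit benefits if $T^0\leq k<T^1$, and does not if $T^1\leq k\leq T^0$. Therefore
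\[
\I[T^0\leq k]-\I[T^1\leq k]\ \leq\ \I[T^0<T^1]\ \leq\ \I[T^0<k]+\I[T^1>k].
\]
Taking expectations shows that $t=\pr(T^0<T^1)$ satisfies
\begin{equation}\label{eq:key}
\alpha_k-t\ \leq\ \beta_k\ \leq\ \alpha_{k-1}+1-t\qquad\text{for all }k\in[K].
\end{equation}
This is equivalent to $L\leq t\leq H$. Applying $\E_x$ gives the bounds.

\paragraph{Attainment:} Take any $t$ satisfying \eqref{eq:key}; the cases $k=K$ and $k=1$ give $0\leq t\leq1$. In \eqref{eq:model}, use the cyclic shift $\varphi(u):=u-t$ modulo $1$, with values in $(0,1]$. If $T^0=k$, then \eqref{eq:tiers} and \eqref{eq:key} give
\begin{align*}
U>t&\ \Longrightarrow\ \varphi(U)=U-t\leq\alpha_k-t\leq\beta_k&&\Longrightarrow\ T^1\leq k,\\
U\leq t&\ \Longrightarrow\ \varphi(U)=U+1-t>\alpha_{k-1}+1-t\geq\beta_k&&\Longrightarrow\ T^1>k.
\end{align*}
So a unit benefits exactly when $U\leq t$, which has probability $t$. For $\theta\in[0,1]$, the measurable choice $t=(1-\theta)L+\theta H$ gives $\PB(x)=(1-\theta)\,\E_xL+\theta\,\E_xH$.\qed

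\subsection{Proof of Proposition~\ref{prop:published}}\label{app:published}

\paragraph{Parts (i) and (ii), lower bound:} If $\lambda=0$, then $\lambda\leq L$ because $L\geq\Delta_K=0$. Otherwise, let $k$ be the last index with $p_k>\beta_k$. Since $(p_j-\beta_j)_+=p_j-\min\{p_j,\beta_j\}$,
\[
\lambda=\Delta_k-\sum_{j<k}\min\{p_j,\beta_j\}\leq L.
\]
The first summand of $\lambda$ is $(\Delta_1)_+$, so $(\Delta_1)_+\leq\lambda\leq L$. Thus $L=(\Delta_1)_+$ implies $\lambda=L$, and this covers $K=2$. Conversely, when all tier probabilities are positive, $\lambda=L$ forces $\lambda=0$ or $k=1$. In either case $L=(\Delta_1)_+$.

\paragraph{Parts (i) and (ii), upper bound:} Let $k\in[K]$ be the first index with $1-\beta_k\leq p_k$, which exists since $\beta_K=1$. Then
\[
\upsilon=\alpha_{k-1}+1-\beta_k+\sum_{k<j<K}\min\{p_j,1-\beta_j\}\geq H.
\]
Let $h:=\alpha_{K-2}+\min\{p_{K-1},q_K\}$, the smaller of the last two terms in the minimum defining $H$. Bounding the first $K-2$ summands of $\upsilon$ by $p_1,\dots,p_{K-2}$ gives $H\leq\upsilon\leq h$. Thus $H=h$ implies $\upsilon=H$, and this covers $K=2$. Conversely, when all tier probabilities are positive, $\upsilon=H$ forces $k\geq K-1$. Then $\upsilon\geq h$, so $H=h$.

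\paragraph{Part (iii):} We have $m_k\leq\min\{\Delta_{k-1},\Delta_k\}$. For a categorical outcome this is an equality, as $F_0-F_1$ takes no other values on $[c_{k-1},c_k]$. Since $\Delta_k-\Delta_{k-1}=p_k-q_k$,
\[
L^{\mon}\geq\sum_{k=1}^K(p_k-q_k)_+=1-\sum_{k=1}^K\min\{p_k,q_k\}=\lambda^{\mon},
\]
with equality in the categorical case. The last step uses $q_1\leq p_1$ and $p_K\leq q_K$, which follow from monotonicity. Finally, $p_k-\Delta_k=\beta_k-\alpha_{k-1}$ gives
\[
H^{\mon}=1-\sum_{k=1}^K(\beta_k-\alpha_{k-1})_+\leq\upsilon^{\mon},
\]
because $\beta_k-\alpha_{k-1}$ equals $q_1$ for $k=1$, equals $p_K$ for $k=K$, and is always at least $q_k-(1-p_k)$.

Applying $\E_x$ to these comparisons and using Propositions~\ref{prop:mono} and~\ref{prop:general} gives the four published inequalities.\qed

\end{document}
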